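\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathbf i}
\newcommand{\OO}{\mathcal O}
\newcommand{\bG}{\mathbf\Gamma}
\newcommand{\bS}{\mathbf\Sigma}
\newcommand{\bC}{\mathbf C}
\newcommand{\bI}{\mathbf I}

\begin{document}

\title{Exact $\OO(n\log n)$ simulation of band-limited stationary Gaussian sequences under a log-log condition on the spectrum}
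\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact simulation of $n$ consecutive values of a stationary Gaussian sequence, complex-valued or multivariate, whose spectrum may vanish on whole intervals. Suppose that the spectral measure is carried by finitely many arcs, and that $\{\log\log(e+1/f)\}^4$ is integrable on these arcs, where $f$ is the smallest eigenvalue of the spectral density. We prove that, after a set-up depending only on the model and on $n$, each path can be generated in $\OO(n\log n)$ exact arithmetic operations. The theorem holds under a weaker hypothesis, which also admits some purely singular spectra. If the mass of short subarcs is bounded below by a power of their length, and the covariances of each band are given, then the set-up costs $\OO(n\log n)$ as well. This applies to Clarke's fading model, for which every non-negative circulant embedding has order at least a constant times $n^2$.
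\end{abstract}

\section{Introduction}

Two of the main sources of complex-valued Gaussian processes are analytic signals and the fading of radio channels. In both cases the spectrum vanishes on an interval. An analytic signal has no negative frequencies, and the spectrum of a fading channel stops at the maximal Doppler shift \citep{clarke}. Such sequences are deterministic in the sense of prediction theory, and their covariance matrices have exponentially small eigenvalues \citep{slepian}. We ask whether they can nevertheless be simulated exactly at the cost of the fast Fourier transform (FFT).

The standard exact method with this cost is circulant embedding \citep{davies,wood}. It was adapted to complex sequences by \citet{percival} and \citet{cp}, to multivariate ones by \citet{hpa} among others, and to a prescribed pseudo-covariance by \citet{sykulski}. It requires the embedding matrix to be non-negative. The sufficient conditions of \citet{dietrich}, \citet{craigmile} and \citet{cp} restrict the sign or the convexity of the covariance, and \citet{sykulski} ask for more general conditions for exactness. Every positive definite Toeplitz matrix has a non-negative embedding, but the bounds on its order grow like a power of the condition number \citep{dembo,newsam}.

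For an arbitrary covariance, the Levinson recursion produces a path in $\OO(n^2)$ operations, and divide-and-conquer polynomial arithmetic gives $\OO(n\log^2n)$; see \citet{ammar} and Lemma~\ref{lem:tools} below. The usual simulators of fading channels alter the covariance \citep{young,baddour}, as does the recent padding-free method of \citet{kutri}. We know of no earlier exact $\OO(n\log n)$ method for Clarke's model, or even for band-limited white noise.

Our main result, Theorem~\ref{thm:main}, gives such a method. It assumes nothing about the shape, decay or smoothness of the covariance. It is enough that the spectral measure be carried by a finite union $K$ of arcs, and that the smallest eigenvalue $f$ of its density satisfy
\begin{equation}\label{eq:loglog}
\int_K\{\log\log(e+1/f(\omega))\}^4\,d\omega<\infty .
\end{equation}
The singular part of the spectrum is arbitrary within $K$. Condition~\eqref{eq:loglog} is far weaker than Szeg\H o's condition $\int\log f>-\infty$, and it is imposed only on the occupied bands. Since the theorem is multivariate, it also allows the pseudo-covariance to be prescribed. Under~\eqref{eq:loglog} the bound concerns the cost per path. Under a polynomial lower bound on the spectral mass, it includes the set-up. All counts refer to exact arithmetic.

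The method combines three reductions. A change of frequency variable opens each band onto the whole circle. A filter built on the Carath\'eodory decomposition then disposes of the remaining very small eigenvalues. Finally a circulant embedding, which is allowed to have negative eigenvalues, is split into short frequency bands, and each band is repaired by an error that is later compensated exactly.

Several ingredients are borrowed. The change of variable is familiar from trigonometric quadrature on an arc \citep{dafies}. Selecting columns by maximal volume is the principle of rank-revealing factorizations \citep{gu}. Dividing by a window after an FFT comes from non-uniform FFTs \citep{dutt}, where it yields an approximation. Sums of modulated processes appear as models in \citet{percival} and \citet{cp}.

Section~\ref{sec:background} fixes the cost model and the hypotheses, and lists examples. Section~\ref{sec:simulation} describes the algorithms, and Section~\ref{sec:cost} contains the main theorem. Section~\ref{sec:applications} treats the examples and compares the method with circulant embedding. The proofs are gathered in the Appendix.

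\section{Background and notation}\label{sec:background}

Let $\T=\mathbb R/2\pi\Z$ and fix $p\ge1$. Let $Z=\{Z(t)\}_{t\in\Z}$ be a centered, circularly-symmetric, stationary Gaussian sequence in $\C^p$, with
\[
\gamma(\tau)=\E\{Z(t+\tau)Z(t)^*\}=\int_\T e^{\ii\tau\omega}\,d\mu(\omega).
\]
The spectral measure $\mu$ takes values in the non-negative $p\times p$ matrices. For $n\ge2$, the covariance matrix of $\{Z(0),\dots,Z(n-1)\}$ is the block Toeplitz matrix $\bG_n=\{\gamma(t-t')\}_{0\le t,t'<n}$. We write $\succeq$ for the order on Hermitian matrices and $\|\cdot\|$ for the operator norm. Implied constants may always depend on $p$.

A \emph{linear algorithm} is a fixed list of instructions $y\leftarrow ay_1+a'y_2$, where $y_1,y_2$ are inputs or earlier results and $a,a'$ are complex constants. For a non-negative matrix $\bS$, let $\cost(\bS)$ be the least number of inputs and instructions of a linear algorithm that applies some matrix $\mathbf L$ with $\mathbf L\mathbf L^*=\bS$. Fed with a vector $\mathbf N$ of independent standard circular normal variables, such an algorithm returns a circular normal vector with covariance exactly $\bS$.

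The computation of the constants is the \emph{set-up}. It is done once for all paths. When we count its operations, arithmetic operations, comparisons and elementary functions have unit cost.

Circular symmetry is no restriction. If $\gamma$ is real, then $\sqrt2\,\mathrm{Re}(\mathbf L\mathbf N)$ is a real Gaussian vector with covariance $\bG_n$. A complex sequence with prescribed covariance and pseudo-covariance is the real case $p=2$.

Throughout, $K$ is either $\T$ or a finite union of disjoint closed arcs of positive length, and $\mu$ is carried by $K$. We let $\sigma$ be a non-negative scalar measure with $\mu\succeq\sigma\bI_p$. The \emph{$N$-cells} of $K$ are obtained by cutting each component of $K$ into $N$ disjoint arcs of equal length. We use two conditions, in which $C_0$ is a constant.

\begin{itemize}
\item[(A)] For every $N\ge2$, at most $C_0N/\log^2N$ of the $N$-cells have $\sigma$-mass less than $\exp\{-\exp(C_0\sqrt{\log N})\}$.
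\item[(B)] For every $N\ge2$, every $N$-cell has $\sigma$-mass at least $N^{-C_0}$.
\end{itemize}

Condition (B) implies (A), with another constant. So does~\eqref{eq:loglog}, as shown in the proof of Theorem~\ref{thm:main}.

\begin{example}[Band-limited sequences]\label{ex:band}
Let $0<\alpha<\pi$. The model of \citet{clarke} has covariance $J_0(\alpha\tau)$, where $J_0$ is the Bessel function, and spectral density $\pi^{-1}(\alpha^2-\omega^2)^{-1/2}$ on $(-\alpha,\alpha)$. Band-limited white noise has a constant density on an arc. The analytic signal of a real sequence with spectral density $f_0$ has density $4f_0$ on $[0,\pi]$, and $0$ elsewhere.
\end{example}

\begin{example}[Deterministic sequences with full spectrum]\label{ex:full}
The density $\exp(-|\omega|^{-a})$ on $[-\pi,\pi]$ defines a deterministic sequence when $a\ge1$. So does any singular measure, for instance the one with mass $q^{-3}$ at each point $2\pi j/q$, where $j/q\in[0,1)$ is in lowest terms.
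\end{example}

\begin{example}[Circular fractional Gaussian noise]\label{ex:fgn}
For $H\in(0,1)\setminus\{1/2\}$ and $|\eta|\le|\tan\pi H|$, the model of \citet{cp} has covariance proportional to
\[
\{1-\ii\eta\sign(\tau)\}\left(|\tau-1|^{2H}-2|\tau|^{2H}+|\tau+1|^{2H}\right).
\]
\end{example}

\section{Simulation without a non-negative embedding}\label{sec:simulation}

We give three algorithms of increasing generality. Each of the last two calls the previous one.

\subsection{Simulation under a lower bound on the eigenvalues}

Assume that $\|\gamma(0)\|\le1$ and $\bG_n\succeq\lambda\bI$, with $\lambda>0$. We keep a white noise of variance $\lambda$ in reserve, and put $\gamma'(\tau)=\gamma(\tau)-\lambda\bI_p\mathbf 1_{\tau=0}$ for $|\tau|<n$. By Lemma~\ref{lem:tools}(iv), $\gamma'$ extends to a covariance function on $\Z$.

\medskip
\noindent{\sc Algorithm 1.}

\noindent{\it Step 0.} Let $h$ be the least odd positive integer such that
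\begin{equation}\label{eq:h}
(118n)^4(3/4)^h\le\lambda/2 .
\end{equation}
Thus $h=\OO\{\log(n/\lambda)\}$. We assume $h\le n$; the other case is treated directly in the proof. Put $s=17h$ and $L=3s$. Let $M=2m+1$ be the least odd multiple of $L$ with $M\ge16n$, so that $M\le118n$. Write $\omega_l=2\pi l/M$ for the frequencies and $\theta_t=2\pi t/M$ for the rescaled times.

\medskip
\noindent{\it Step 1.} Compute the eigenvalue blocks of the circulant embedding of order $M$,
\[
\Lambda_l=\sum_{|\tau|\le m}\gamma'(\tau)e^{-\ii\tau\omega_l}.
\]
They are Hermitian, and need not be non-negative.

\medskip
\noindent{\it Step 2.} Split them into $M/s$ overlapping bands. With $q=\lfloor M/(4h)\rfloor$ and $0\le k<M/s$, let
\[
\Phi(\omega)=\left\{\frac{\sin(q\omega/2)}{q\sin(\omega/2)}\right\}^{2h},\qquad
\chi_k(\omega)=\frac{\sum_{|l|\le(s-1)/2}\Phi(\omega-\omega_{ks+l})}{\sum_{|l|\le m}\Phi(\omega_l)},
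\]
\begin{equation}\label{eq:ck}
c_k(\theta)=\frac1M\sum_{|l|\le(s-1)/2+8h}\chi_k(\omega_{ks+l})\,\Lambda_{ks+l}\,e^{\ii l\theta}.
\end{equation}

\medskip
\noindent{\it Step 3.} Let $w(\theta)=\cos^{18h}(\theta/2)$ and $\delta=4M^34^{-h}$. On the coarse grid $\vartheta_j=2\pi j/L$, $|j|\le(L-1)/2$, form
\[
\bC_k=\{c_k(\vartheta_j-\vartheta_{j'})\}_{j,j'},\qquad W=\diag\{w(\vartheta_j)\bI_p\}.
\]
Independently for each $k$, simulate a vector with covariance $W\bC_kW+\delta\bI$, using the decomposition~\eqref{eq:four} below. Let $X_k(\theta)$ be its trigonometric interpolant of degree at most $(L-1)/2$.

\medskip
\noindent{\it Step 4.} With an FFT of length $M$, compute
\[
X(t)=\frac1{w(\theta_t)}\sum_ke^{\ii ks\theta_t}X_k(\theta_t),\qquad 0\le t<n .
\]

\medskip
\noindent{\it Step 5.} Return $X+X'+X''$, where the three terms are independent. The vectors $X'(t)$ are independent, with covariance
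\begin{equation}\label{eq:corr1}
\left\{\frac\lambda2-\frac{3M\delta}{L\,w(\theta_t)^2}\right\}\bI_p .
\end{equation}
The sequence $X''$ is simulated by the circulant embedding of order $2n-1$, with covariance
\begin{equation}\label{eq:corr2}
\frac\lambda2\bI_p\mathbf 1_{\tau=0}+\gamma'(\tau)-c(\tau),\qquad\text{where } c(\tau)=\sum_ke^{\ii ks\theta_\tau}c_k(\theta_\tau).
\end{equation}

\begin{proposition}\label{prop:alg1}
Let $\|\gamma(0)\|\le1$ and $\bG_n\succeq\lambda\bI$ with $\lambda>0$, and define $h$ by~\eqref{eq:h}. When $h\le n$, every step of {\sc Algorithm~1} can be carried out and the output has covariance $\bG_n$. Whatever the value of $h$:

\noindent(i) $\cost(\bG_n)=\OO(n\log n+n\log^2h)$.

\noindent(ii) If moreover $\bG_{60n}\succeq\lambda\bI$, and if $\lambda$ and $\gamma(0),\dots,\gamma(60n-1)$ are given, then the set-up and the generation of one path take $\OO\{n\log(n/\lambda)\}$ operations together.
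\end{proposition}

In (i), the condition number enters only through the square of its iterated logarithm.

\subsection{Simulation with some very small eigenvalues}

Call \emph{exponential} a vector of $\C^{np}$ of the form $(x^tu)_{0\le t<n}$, with $|x|=1$ and $u\in\C^p$. If the columns of $V$ are exponential, then $VV^*$ is block Toeplitz. Conversely, $\bG_n=GG^*$ for some $G$ with at most $np$ exponential columns, by Lemma~\ref{lem:tools}(iv). The next result shows that the amplitudes in such a decomposition can be changed at will.

\begin{proposition}\label{prop:filter}
Let $V$ be an invertible $np\times np$ matrix with exponential columns, and let $D$ be any diagonal matrix. Then $VDV^{-1}$ can be applied by a linear algorithm with $\OO(n\log n)$ instructions.
\end{proposition}

Fix $b\ge2$, and let $r$ be the number of eigenvalues of $\bG_n$ that are less than $e^{-b}$.

\medskip
\noindent{\sc Algorithm 2.}

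\noindent{\it Step 0.} Split $G$ into a matrix $G_1$ with $np-r$ columns and a matrix $G_2$ with at most $r$ columns. Append $r$ columns of the block Fourier matrix to $G_1$, to obtain a square matrix $V$. Both selections are made with Lemma~\ref{lem:select}.

\medskip
\noindent{\it Step 1.} Simulate a vector with block Toeplitz covariance $VV^*$, using Proposition~\ref{prop:alg1}.

\medskip
\noindent{\it Step 2.} Remove the $r$ appended components, using Proposition~\ref{prop:filter}.

\medskip
\noindent{\it Step 3.} Add an independent vector with covariance $G_2G_2^*$, computed directly as a sum of exponentials.

\begin{proposition}\label{prop:alg2}
Let $\bG_n$ be any non-negative block Toeplitz matrix with $\|\gamma(0)\|\le1$. If $b\ge2$ and $\bG_n$ has $r$ eigenvalues less than $e^{-b}$, then
\[
\cost(\bG_n)=\OO\left(n\log n+n\log^2b+r\log^2n\right),
\]
with a constant depending only on $p$.
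\end{proposition}

\subsection{Simulation of a band-limited sequence}\label{sec:band}

Proposition~\ref{prop:alg2} does not suffice for a band-limited sequence, because a fixed proportion of the eigenvalues is then exponentially small. Suppose that $\mu$ is carried by one arc, different from $\T$. After a modulation, the arc is $[-\alpha,\alpha]$ with $0<\alpha<\pi$. Put $\beta=\sin(\alpha/2)$ and, for $\psi\in\T$,
\begin{equation}\label{eq:warp}
\omega(\psi)=2\arcsin(\beta\sin\psi),\qquad\text{so that}\quad\cos\omega(\psi)=1-\beta^2+\beta^2\cos2\psi .
\end{equation}
This map has two inverse branches, $\psi_1:[-\alpha,\alpha]\to[-\pi/2,\pi/2]$ and $\pi-\psi_1$. Let $\tilde\mu$ be the average of the images of $\mu$ under the two branches, and define $\tilde\sigma$ likewise. Let $\zeta$ be a circular Gaussian random measure with control measure $\tilde\mu$, and set
\[
Y_1(k)=\int_\T e^{2\ii k\psi}\,d\zeta(\psi),\qquad Y_2(k)=\int_\T e^{2\ii k\psi}\sin\omega(\psi)\,d\zeta(\psi).
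\]
Then $Y=(Y_1,Y_2)$ is a stationary sequence in $\C^{2p}$. We denote by $\bS_n$ the block Toeplitz covariance matrix of $\{Y(k)\}_{|k|<n}$, and by $T_k$ and $U_k$ the Chebyshev polynomials, with $U_{-1}=0$.

\medskip
\noindent{\sc Algorithm 3.}

\noindent{\it Step 1.} Simulate $\{Y(k)\}_{|k|<n}$ by {\sc Algorithm~2}, or by {\sc Algorithm~1} when it applies.

\medskip
\noindent{\it Step 2.} Return, for $0\le t<n$,
\begin{equation}\label{eq:back}
\sum_{k=0}^{n-1}\left\{a_{tk}\frac{Y_1(k)+Y_1(-k)}2+\ii\,a'_{tk}\frac{Y_2(k)+Y_2(-k)}2\right\},
\end{equation}
where $T_t(1-\beta^2+\beta^2x)=\sum_ka_{tk}T_k(x)$ and $U_{t-1}(1-\beta^2+\beta^2x)=\sum_ka'_{tk}T_k(x)$.

\begin{proposition}\label{prop:alg3}
Let $\mu$ be carried by $[-\alpha,\alpha]$, with $0<\alpha<\pi$. The output of {\sc Algorithm~3} has covariance $\bG_n$, and
\[
\cost(\bG_n)\le\cost(\bS_n)+\OO(n\log n).
\]
The covariances of $Y$ at lags less than $n$ can be computed from $\gamma(0),\dots,\gamma(n+1)$ in $\OO(n\log n)$ operations.
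\end{proposition}

\section{Cost of the method}\label{sec:cost}

It remains to count the small eigenvalues of the matrix handed to {\sc Algorithm~2}.

\begin{proposition}\label{prop:count}
Let $K$ be $\T$ or a single arc. Consider the matrix $\bG_n$ in the first case, and $\bS_n$ in the second. There is a constant $C_1$, depending only on $p$, $K$ and $C_0$, such that for every $n\ge2$:

\noindent(i) Under (A), at most $C_1n/\log n$ eigenvalues are less than $\exp\{-\exp(C_1\sqrt{\log n})\}$.

\noindent(ii) Under (B), all the eigenvalues are at least $n^{-C_1}$.
\end{proposition}

With these values, the three terms in Proposition~\ref{prop:alg2} have the same order. This leads to our main result.

\begin{theorem}\label{thm:main}
Let the spectral measure $\mu$ be carried by $K$, where $K$ is $\T$ or a finite union of disjoint closed arcs of positive length.

\noindent(i) Assume (A). Then $\cost(\bG_n)=\OO(n\log n)$. Thus, after a set-up, each path of length $n$ is simulated exactly in $\OO(n\log n)$ operations. This holds in particular if the smallest eigenvalue $f$ of the density of the absolutely continuous part of $\mu$ satisfies~\eqref{eq:loglog}.

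\noindent(ii) Assume (B), with $K$ and $C_0$ known. Then the set-up can also be done in $\OO(n\log n)$ operations, from the first $\OO(n)$ covariances of the restriction of $\mu$ to each component of $K$. If $K$ is connected, these are simply the first $\OO(n)$ values of $\gamma$.

\noindent The implied constants depend only on $p$, $K$, $C_0$ and $\|\gamma(0)\|$.
\end{theorem}

\begin{remark}
The algorithms contain no rejection step, so the bounds hold for every run. Finitely many spectral lines outside $K$ can be added at a cost of $\OO(n)$ each.
\end{remark}

\begin{remark}
Under (A) alone, the set-up involves an eigendecomposition and a column selection, and we give no bound on its cost. The theorem does not cover every spectrum: for a measure carried by the middle-thirds Cantor set, we only have the general bound $\OO(n\log^2n)$. The constants have not been optimized. We make no claim about floating-point stability, and the fast changes of polynomial basis in {\sc Algorithm~3} should be expected to need extended precision.
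\end{remark}

\section{Applications}\label{sec:applications}

\subsection{The examples revisited}

\subsubsection{Band-limited sequences}

Clarke's model and band-limited white noise have densities bounded below on their arc, so (B) holds. One exact path is therefore obtained from the covariance function in $\OO(n\log n)$ operations, set-up included. An analytic signal is covered by Theorem~\ref{thm:main}(i) whenever $f_0$ satisfies~\eqref{eq:loglog} on $[0,\pi]$. It is covered by part (ii) whenever $f_0$ is bounded below by a constant times a power of the distance to a finite set, as for FARIMA sequences.

\subsubsection{Sequences with full spectrum}

The density $\exp(-|\omega|^{-a})$ of Example~\ref{ex:full} satisfies~\eqref{eq:loglog} for every $a>0$. The pure point measure of the same example satisfies (B), because each half-open $N$-cell contains a multiple of $2\pi/N$, which has mass at least $N^{-3}$.

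Every non-deterministic sequence of full rank is covered by Theorem~\ref{thm:main}(i). Indeed its spectral density $F$ satisfies $\int\log\det F>-\infty$, and $f\ge\det F/(\operatorname{tr}F)^{p-1}$. Hence $\log(e+1/f)$ is integrable.

In Example~\ref{ex:fgn}, the spectral density is a positive multiple of
\[
|1-e^{\ii\omega}|^2\sum_{k\in\Z}\frac{1+\varrho\sign(\omega+2\pi k)}{|\omega+2\pi k|^{2H+1}},\qquad|\varrho|=\left|\frac{\eta}{\tan\pi H}\right|\le1;
\]
see \citet{amblard}. The terms $k=\pm1$ bound it below by a multiple of $\omega^2$ on $[-\pi,\pi]$. So (B) holds for all the parameters of that example, including $|\eta|=|\tan\pi H|$.

\subsubsection{Prescribed pseudo-covariance}

Let a scalar complex sequence have spectral density $f_Z$, and let $g$ be the spectral density of its pseudo-covariance. The spectral density of its real and imaginary parts is unitarily equivalent to
\[
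\frac12\begin{pmatrix}f_Z(\omega)&g(\omega)\\ \overline{g(\omega)}&f_Z(-\omega)\end{pmatrix}.
\]
The smallest eigenvalue is at least the ratio of the determinant to the trace, namely
\[
\frac{f_Z(\omega)f_Z(-\omega)-|g(\omega)|^2}{2\{f_Z(\omega)+f_Z(-\omega)\}}.
\]
Suppose that this ratio satisfies~\eqref{eq:loglog} on a symmetric finite union of arcs carrying $f_Z$. Then both the covariance and the pseudo-covariance are reproduced exactly, at a cost of $\OO(n\log n)$ per path.

\subsection{Comparison with circulant embedding}

For Clarke's model, no choice of padding or modulation makes circulant embedding faster than the Levinson recursion. The reason is classical: a positive quadrature rule of degree $n$ on an interval needs of the order of $n^2$ equally spaced nodes \citep{wilson}.

\begin{proposition}\label{prop:lower}
Let $\gamma(\tau)=e^{\ii\phi\tau}J_0(\alpha\tau)$, with $0<\alpha<\pi$ and $\phi\in\mathbb R$. Every non-negative circulant matrix with top left corner $\bG_n$ has order at least $c_\alpha n^2$, where $c_\alpha>0$ depends only on $\alpha$.
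\end{proposition}

\appendix

\section{Proofs}

\subsection{Auxiliary lemmas}

The first lemma collects known facts. For (i), (ii) and the transposition of linear algorithms, see \citet{bcs}. For (iii), see \citet{aho} and \citet{bostan}. Item (iv) is the block form of Carath\'eodory's decomposition.

\begin{lemma}\label{lem:tools}
(i) A discrete Fourier transform of any length $n$, and the product of a polynomial of degree $\OO(n)$ by a fixed one of degree $\OO(n)$, take $\OO(n\log n)$ instructions.

\noindent(ii) For fixed $x_1,\dots,x_r\in\C$ with $r=\OO(n)$, the map $(y_j)\mapsto(\sum_jy_jx_j^t)_{0\le t<n}$ takes $\OO(r\log^2n+n\log n)$ instructions.

\noindent(iii) Fix $a_0$ and $a_1\ne0$. Consider the map that sends the coefficients of a polynomial $P$ of degree less than $n$, in the basis $(T_k)$ or $(U_k)$, to those of $P(a_0+a_1x)$ in the basis $(T_k)$. This map and its transpose take $\OO(n\log n)$ operations, set-up included.

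\noindent(iv) A non-negative block Toeplitz matrix $\bG_n$ equals $GG^*$ for some $G$ with at most $np$ exponential columns. Hence its blocks are Fourier coefficients of a non-negative matrix measure, and $\cost(\bG_n)=\OO(n\log^2n)$.
\end{lemma}

\begin{proof}
We recall the arguments for (ii)--(iv).

(ii) The outputs are the first Taylor coefficients of $\sum_jy_j/(1-x_jz)$. Add these fractions along a binary tree, and multiply the final numerator by the precomputed series of $1/\prod_j(1-x_jz)$.

(iii) A shift of the variable in the monomial basis is one convolution between two scalings by factorials. A M\"obius substitution, with denominators cleared, is composed of shifts, scalings and a reversal. The relation $x=(z+z^{-1})/2$ is equivalent to
\[
\frac{x-1}{x+1}=\left(\frac{z-1}{z+1}\right)^2 ,
\]
and it gives $T_k(x)=(z^k+z^{-k})/2$. So one passes between the monomial basis and $(T_k)$, in either direction, by two M\"obius substitutions and a reindexing. Passing from $(U_k)$ to $(T_k)$ takes cumulative sums. Transposition changes the length of an algorithm by at most a constant factor.

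(iv) Write $\bG_n=GG^*$, where $G$ has $np$ columns and block rows $G^{(0)},\dots,G^{(n-1)}$. The first $n-1$ and the last $n-1$ block rows have the same Gram matrix. Hence $G^{(t+1)}=G^{(t)}U$ for a unitary matrix $U$. Diagonalizing $U$ makes the columns exponential. The cost bound follows from (ii).
\end{proof}

\begin{lemma}\label{lem:select}
Let $G$ have at most $d$ columns, and let its $k$th largest singular value be at least $\kappa>0$. Then some $k$ columns of $G$ form a matrix whose singular values are all at least $\kappa/d$.
\end{lemma}

\begin{proof}
Project the columns onto the span of the first $k$ left singular vectors. This gives a matrix $G'$ with $k$ rows and singular values at least $\kappa$. Choose a $k\times k$ submatrix $G'_1$ whose determinant has maximal modulus. By Cramer's rule, $G'=G'_1R$, where all entries of $R$ have modulus at most $1$. Thus $\|R\|\le d$, and the singular values of $G'_1$ are at least $\kappa/d$. Undoing the projection cannot decrease them.
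\end{proof}

Below, $\|\cdot\|_2$ is the $L^2$ norm for Lebesgue measure on $\T$.

\begin{lemma}\label{lem:cells}
Let $\mathcal E$ be a finite-dimensional space of $C^1$ functions $u:\T\to\C^p$ that satisfy $\|u'\|_2\le B\|u\|_2$. Cut $\T$ into $N\ge4\pi B$ equal cells. Suppose that a scalar measure $\nu\ge0$ gives mass at least $\kappa$ to all but $\rho$ of them. Then, on a subspace of $\mathcal E$ of codimension at most $p\rho$,
\[
\int|u|^2\,d\nu\ge\frac{\kappa N}{8\pi}\|u\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $\ell=2\pi/N$, and let $\psi_j$ minimize $|u|$ on the closure of the $j$th cell $I_j$. For $\psi\in I_j$ we have $|u(\psi)-u(\psi_j)|^2\le\ell\int_{I_j}|u'|^2$. So the step function with values $u(\psi_j)$ is within $\ell\|u'\|_2\le\|u\|_2/2$ of $u$ in $L^2$. It follows that $\ell\sum_j|u(\psi_j)|^2\ge\|u\|_2^2/4$.

Now require $u$ to vanish at the midpoints of the $\rho$ exceptional cells. Then $u(\psi_j)=0$ for these cells, and $\int|u|^2d\nu\ge\kappa\sum_j|u(\psi_j)|^2$.
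\end{proof}

\subsection{Proof of Proposition~\ref{prop:alg1}}

\begin{proof}
If $h>n$, then (i) follows from Lemma~\ref{lem:tools}(iv), and (ii) from the block Levinson recursion \citep{whittle}, which costs $\OO(n^2)=\OO(nh)$.

Assume $h\le n$ and put $\varepsilon=M^24^{-h}$. Let $\mu'$ be a non-negative measure with Fourier coefficients $\gamma'(\tau)$ for $|\tau|\le m$. In case (ii) we take $\gamma'(\tau)=\gamma(\tau)$ for all $0<|\tau|\le m$. This is allowed because $m<60n$, and $\mu'$ need not be computed. In both cases $\|\gamma'(\tau)\|\le1$ and $\|\Lambda_l\|\le M$.

\medskip
\emph{The bands.} The function $\Phi$ is a non-negative trigonometric polynomial of degree $h(q-1)\le M/4-1$, and $\Phi(0)=1$. We have $q\ge M/(8h)$, and $|\sin(\omega_l/2)|\ge2|l|/M$ for $|l|\le m$. Therefore
\[
\Phi(\omega_l)\le(4h/|l|)^{2h}\le4^{-h}\qquad\text{for }8h\le|l|\le m .
\]
The $\chi_k$ are non-negative, they sum to $1$ at every $\omega_l$, and $\chi_k\le s4^{-h}$ at every frequency omitted from~\eqref{eq:ck}.

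For any trigonometric polynomial $P$ of degree at most $m$, Fourier inversion gives $M^{-1}\sum_{|l|\le m}P(\omega_l)\Lambda_l=\int P\,d\mu'$. Taking $P(\omega)=\chi_k(\omega)e^{\ii\tau\omega}$, we obtain
\begin{equation}\label{eq:near}
\left\|e^{\ii ks\theta_\tau}c_k(\theta_\tau)-\int e^{\ii\tau\omega}\chi_k(\omega)\,d\mu'(\omega)\right\|\le sM4^{-h}\le\varepsilon
\end{equation}
for all integers $|\tau|\le M/4$. Summing the first inequality over the $M/s$ bands yields
\begin{equation}\label{eq:total}
\|c(\tau)-\gamma'(\tau)\|\le\varepsilon,\qquad|\tau|<n .
\end{equation}

\medskip
\emph{Step 3.} The matrix $\bC_k$ is Hermitian and block circulant. Its nonzero eigenvalue blocks are among the matrices $(L/M)\chi_k(\omega_l)\Lambda_l$. Hence $L\bI\pm\bC_k\succeq0$.

Let $\Pi$ be the coordinate projection onto the points with $|\vartheta_j|\le\pi/4$. Since $L$ divides $M$, the difference of two such points is some $\theta_\tau$ with $\tau$ an integer and $|\tau|\le M/4$. As $\chi_k\,d\mu'$ is a non-negative measure, \eqref{eq:near} shows that $\Pi\bC_k\Pi$ is within $L\varepsilon$ in norm of a non-negative matrix. So $\Pi(\bC_k+2L\varepsilon\bI)\Pi$ is a positive definite block Toeplitz matrix on the range of $\Pi$.

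Define the real diagonal matrices
\[
A=(\bI-\Pi)W,\qquad B=\Pi W+\tfrac12A,\qquad D_\pm=(2^hA\pm2^{-h}B)/\sqrt2 .
\]
Since $\cos^{18}(\pi/8)<1/4$, we have $\|A\|\le4^{-h}$. Also $\|B\|\le1$. Thus
\[
D_+^2+D_-^2=4^hA^2+4^{-h}B^2\preceq2\cdot4^{-h}\bI .
\]
Moreover,
\[
W\bC_kW-W\Pi\bC_k\Pi W=A\bC_kB+B\bC_kA=D_+\bC_kD_+-D_-\bC_kD_- .
\]
This gives the identity
\begin{align}
W\bC_kW+\delta\bI={}&W\Pi(\bC_k+2L\varepsilon\bI)\Pi W\nonumber\\
&+D_+(L\bI+\bC_k)D_++D_-(L\bI-\bC_k)D_-\nonumber\\
&+\left\{\delta\bI-2L\varepsilon\,\Pi W^2-L(D_+^2+D_-^2)\right\}.\label{eq:four}
\end{align}
The last term is diagonal, and it is non-negative because $2L\varepsilon+2L4^{-h}\le\delta$. So all four terms are non-negative, and we simulate them independently. The first costs $\OO(L\log^2L)$ by Lemma~\ref{lem:tools}(iv). The next two cost $\OO(L\log L)$ by FFT, and the last costs $\OO(L)$.

\medskip
\emph{Step 4.} We claim that, for all $\theta$ and $\theta'$,
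\[
\E\{X_k(\theta)X_k(\theta')^*\}=w(\theta)c_k(\theta-\theta')w(\theta')+\frac\delta L\sum_{|l|\le(L-1)/2}e^{\ii l(\theta-\theta')}\bI_p .
\]
The window $w$ has degree $9h$, and $(s-1)/2+8h+9h=(L-1)/2$. So both sides are trigonometric polynomials of degree at most $(L-1)/2$ in each variable. They agree on the coarse grid, and hence everywhere.

The integers $ks+l$, with $0\le k<M/s$ and $|l|\le(L-1)/2$, cover each residue modulo $M$ exactly three times. Summing over $k$, we find
\[
\E\{X(t)X(t')^*\}=c(t-t')+\frac{3M\delta}{L\,w(\theta_t)^2}\,\bI_p\mathbf 1_{t=t'} .
\]
Adding~\eqref{eq:corr1} and~\eqref{eq:corr2} gives exactly $\gamma(t-t')$.

\medskip
\emph{Step 5.} For $0\le t<n$ we have $\theta_t\le\pi/8$, so $w(\theta_t)^2\ge\cos^{36h}(\pi/16)\ge3^{-h}$. Since $L\ge51$, condition~\eqref{eq:h} gives
\[
\frac{3M\delta}{L\,w(\theta_t)^2}\le M^4(3/4)^h\le\frac\lambda2 .
\]
Thus~\eqref{eq:corr1} is non-negative. By~\eqref{eq:total}, the eigenvalues of the circulant embedding of~\eqref{eq:corr2} are at least $\lambda/2-(2n-1)\varepsilon$. This too is non-negative by~\eqref{eq:h}.

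\medskip
\emph{Cost.} Step 3 costs $\OO\{(M/s)L\log^2L\}=\OO(n\log^2h)$ in total. Steps 4 and 5 cost $\OO(n\log n)$. This proves (i).

For (ii), we simulate the first term of~\eqref{eq:four} by the block Levinson recursion instead. This costs $\OO(L^2)$ per band, set-up included, and so $\OO(nh)$ in total. The numbers $\chi_k(\omega_{ks+l})$ in~\eqref{eq:ck} do not depend on $k$, and are computed in $\OO(nh)$ operations. The remaining constants come from the values of $w$, from FFTs of total length $\OO(n)$, and from $\OO(n)$ Cholesky factorizations of order $p$. The total is $\OO(nh)=\OO\{n\log(n/\lambda)\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:filter}}

\begin{proof}
Let the columns of $V$ be $(x_j^tu_j)_{0\le t<n}$, and let $D=\diag(d_j)$. Write the input as $V\xi$, and define $y(t)=\sum_j\xi_jx_j^tu_j$ for all $t\ge0$. The algorithm receives $y(0),\dots,y(n-1)$, and never computes $\xi$.

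Since $V$ is invertible, there are $p\times p$ matrices $A_0,\dots,A_{n-1}$ such that $x_j^nu_j=\sum_iA_ix_j^iu_j$ for every $j$. Therefore $y(t+n)=\sum_iA_iy(t+i)$ for all $t\ge0$. With $A(z)=\bI_p-\sum_iA_iz^{n-i}$, this says that $A(z)\sum_{t\ge0}y(t)z^t$ is a polynomial of degree less than $n$. One truncated product computes this polynomial from the input. A second product, by the precomputed series of $A(z)^{-1}$, gives $y(t)$ for $t<n+np$.

For each $x$, the vectors $u_j$ with $x_j=x$ are linearly independent. So Lagrange interpolation provides a matrix polynomial $R(z)=\sum_{i<np}R_iz^i$ with $R(x_j)u_j=d_ju_j$ for all $j$. A third product then yields
\[
\sum_iR_i\,y(t+i)=\sum_jd_j\xi_jx_j^tu_j,\qquad0\le t<n,
\]
which is $VD\xi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:alg2}}

\begin{proof}
Put $d=np$. If $r=d$, use Lemma~\ref{lem:tools}(iv). Otherwise, the $(d-r)$th singular value of $G$ is at least $e^{-b/2}$. By Lemma~\ref{lem:select}, we can choose $G_1$ with $d-r$ columns and singular values at least $e^{-b/2}/d$.

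Let $Q$ be the unitary block Fourier matrix, whose columns are exponential. Let $P$ be the orthogonal projection onto the orthogonal complement of the range of $G_1$. Then $PQ$ has $r$ singular values equal to $1$. By Lemma~\ref{lem:select}, there is a matrix $Q_1$, made of $r$ columns of $Q$, such that the singular values of $PQ_1$ are at least $1/d$. Set $V=(G_1,Q_1)$, with $V=G_1$ if $r=0$.

If $y=G_1\xi+Q_1\xi'$, then $|\xi'|\le d|Py|\le d|y|$. Hence $|G_1\xi|\le2d|y|$, and $|\xi|\le2d^2e^{b/2}|y|$. So $V$ is invertible, and
\[
VV^*\succeq\frac{e^{-b}}{9d^4}\,\bI .
\]
The matrix $VV^*$ is block Toeplitz, and its diagonal block has norm at most $2$. Proposition~\ref{prop:alg1}(i), applied to $VV^*/2$ with $h=\OO(b+\log n)$, gives
\[
\cost(VV^*)=\OO(n\log n+n\log^2b).
\]
Let $D$ be diagonal, with $d-r$ ones followed by $r$ zeros. Applying $VDV^{-1}$ turns the covariance $VV^*$ into $G_1G_1^*$. By Proposition~\ref{prop:filter}, this costs $\OO(n\log n)$. Finally, Lemma~\ref{lem:tools}(ii) gives $\cost(G_2G_2^*)=\OO(r\log^2n+n\log n)$, and $\bG_n=G_1G_1^*+G_2G_2^*$.
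\end{proof}

\subsection{Proof of Proposition~\ref{prop:alg3}}

\begin{proof}
We have $e^{\ii t\omega}=T_t(\cos\omega)+\ii\sin\omega\,U_{t-1}(\cos\omega)$ and $T_k(\cos2\psi)=\cos2k\psi$. By~\eqref{eq:warp}, the expression~\eqref{eq:back} therefore equals $\int e^{\ii t\omega(\psi)}d\zeta(\psi)$. The image of $\tilde\mu$ under $\psi\mapsto\omega(\psi)$ is $\mu$, so the output has covariance $\bG_n$. The matrices $(a_{tk})$ and $(a'_{tk})$ are transposes of maps in Lemma~\ref{lem:tools}(iii), which gives the cost bound.

The two inverse branches give conjugate values to $e^{2\ii k\psi}$. Hence the blocks of the covariance of $Y$ at lag $k\ge0$ are
\[
\int T_k\left(\frac{\cos\omega-1+\beta^2}{\beta^2}\right)\sin^j\omega\,d\mu(\omega),\qquad j=0,1,2 .
\]
By the transposed form of Lemma~\ref{lem:tools}(iii), they are obtained for $k<n$ from the integrals $\int\cos(\tau\omega)\sin^j\omega\,d\mu(\omega)$, $0\le\tau<n$. Each of these is a fixed linear combination of the matrices $\gamma(\pm\tau+i)$, $|i|\le2$.
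\end{proof}

\subsection{Proof of Proposition~\ref{prop:count}}

\begin{proof}
Call a cell of $K$ \emph{light} if its $\sigma$-mass is below the threshold in the condition assumed. Under (B) there are no light cells. The letters $c$ and $C$ denote positive constants depending only on $p$, $K$ and $C_0$.

\medskip
\emph{The case $K=\T$.} For $\xi=(\xi_t)\in\C^{np}$, put $u(\omega)=\sum_t\xi_te^{-\ii t\omega}$. Then
\[
\xi^*\bG_n\xi\ge\int|u|^2d\sigma,\qquad\|u\|_2^2=2\pi|\xi|^2,\qquad\|u'\|_2\le n\|u\|_2 .
\]
Apply Lemma~\ref{lem:cells} with $N=13n$. Both claims follow from the min-max principle.

\medskip
\emph{The case $K=[-\alpha,\alpha]$.} For $\xi=(\xi_{1,k},\xi_{2,k})_{|k|<n}$, put
\[
u_j(\psi)=\sum_{|k|<n}\xi_{j,k}e^{-2\ii k\psi},\qquad u(\psi)=u_1(\psi)+u_2(\psi)\sin\omega(\psi).
\]
Then $\xi^*\bS_n\xi\ge\int|u|^2d\tilde\sigma$. We have
\[
\sin\omega(\psi)=2\beta\sin\psi\,(1-\beta^2\sin^2\psi)^{1/2},
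\]
and the last factor is smooth and bounded away from zero. The shift $\psi\mapsto\psi+\pi$ preserves $u_1$ and changes the sign of $u_2\sin\omega$. Hence
\[
\|u\|_2^2=\|u_1\|_2^2+\|u_2\sin\omega\|_2^2\ge\|u_1\|_2^2+c\|u_2\sin\psi\|_2^2 .
\]
Both $u_1$ and $u_2\sin\psi$ are trigonometric polynomials of degree less than $2n$. It follows that $\|u'\|_2\le Cn\|u\|_2$.

Up to a factor of modulus $1/2$, the coefficients of $u_2\sin\psi$ are the successive differences of $(\xi_{2,k})$, extended by zero. Each $\xi_{2,k}$ is a sum of at most $2n$ such differences. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:unorm}
\|u\|_2^2\ge cn^{-2}|\xi|^2 .
\end{equation}

Choose a multiple $N$ of $4$, with $n\le N\le Cn$, large enough for Lemma~\ref{lem:cells}. Cut the $\psi$-circle into $N$ equal cells, starting at $0$. On each of the four quarter circles, $\omega(\psi)$ is monotone and $|\omega'(\psi)|\ge2\beta|\cos\psi|$. Number the cells of a quarter from its endpoint $\pm\pi/2$. The image of the $j$th cell then has length at least $cj/N^2$. So, for $N'$ a suitable constant multiple of $N^2$, the interior of this image contains at least $j$ of the $N'$-cells of $K$.

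Call a $\psi$-cell \emph{exceptional} if all the $N'$-cells in the interior of its image are light. Any other $\psi$-cell has $\tilde\sigma$-mass at least half the threshold for $N'$-cells. If a quarter contains $\rho$ exceptional cells, then at least $1+2+\dots+\rho$ of the $N'$-cells are light. Under (A) this gives
\[
\rho^2/2\le C_0N'/\log^2N',\qquad\text{so}\quad\rho\le Cn/\log n .
\]
Under (B) it gives $\rho=0$.

By Lemma~\ref{lem:cells} and~\eqref{eq:unorm}, under (A) we obtain
\[
\xi^*\bS_n\xi\ge cn^{-2}\exp\{-\exp(C_0\sqrt{\log N'})\}\,|\xi|^2
\]
on a subspace of codimension at most $Cn/\log n$. Under (B) we obtain $\xi^*\bS_n\xi\ge cn^{-2}(N')^{-C_0}|\xi|^2$ for all $\xi$. Since $N'\le Cn^2$, both claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The matrix $\bG_n$ is the sum of the matrices attached to the restrictions of $\mu$ to the components of $K$. We simulate these independently, so we may assume that $K$ is connected. If $K$ is an arc, we center it by a modulation, which costs $\OO(n)$, and replace $\bG_n$ by $\bS_n$ using Proposition~\ref{prop:alg3}. We also divide by a constant so that the diagonal block has norm at most $1$. This only changes $C_1$ in Proposition~\ref{prop:count}.

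\medskip
(i) We may take $C_1\ge1$. Apply Proposition~\ref{prop:alg2} with $b=\exp(C_1\sqrt{\log n})$. By Proposition~\ref{prop:count}(i), $r\le C_1n/\log n$. Both $n\log^2b$ and $r\log^2n$ are then $\OO(n\log n)$.

It remains to derive (A) from~\eqref{eq:loglog}. Take $d\sigma=f\,d\omega$ and put $x=\sqrt{\log N}$. By Markov's inequality, the set $S=\{\omega\in K:f(\omega)<\exp(-e^x)\}$ has length $\OO(x^{-4})=\OO(\log^{-2}N)$. So only $\OO(N/\log^2N)$ cells are more than half covered by $S$. Every other cell has mass at least a constant times $N^{-1}\exp(-e^x)$. This exceeds $\exp(-e^{C_0x})$ for all $N\ge2$ if $C_0$ is large enough.

\medskip
(ii) Proposition~\ref{prop:count}(ii) holds at every order, and in particular at an order sixty times larger than the one to be simulated. So Proposition~\ref{prop:alg1}(ii) applies, with $\lambda$ a known negative power of $n$. If $K$ is an arc, the $\OO(n)$ covariances of $Y$ that it needs are provided by Proposition~\ref{prop:alg3}, and the set-up of~\eqref{eq:back} is covered by Lemma~\ref{lem:tools}(iii).
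\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
The order $M$ of the embedding is at least $n$, so we may assume $n\ge9$. The eigenvalues of the embedding define a non-negative measure $\nu$, on a rotated grid of step $2\pi/M$, such that $\int e^{\ii\tau\omega}d\nu(\omega)=J_0(\alpha\tau)$ for $|\tau|<n$. Let $\nu^\circ$ and $\mu^\circ$ be the images of $\nu$ and of Clarke's spectral measure under $x=\cos\omega$. They have the same moments up to degree $n-1$.

Put $x_0=\cos\alpha$ and $d=\lfloor(n-1)/2\rfloor$. Let $x_1<\dots<x_d$ be the zeros of the orthogonal polynomial $P_d$ of $\mu^\circ$. We claim that $\nu^\circ$ charges every interval $(x_j,x_{j+1})$. Otherwise, the polynomial $P_d^2/\{(x-x_j)(x-x_{j+1})\}$ is non-negative on the support of $\nu^\circ$. Its integral is zero by orthogonality, so $P_d$ vanishes on that support. This contradicts $\int P_d^2\,d\nu^\circ=\int P_d^2\,d\mu^\circ>0$.

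The numbers $x_j-x_0$ are the eigenvalues of the form $\int(x-x_0)|P|^2d\mu^\circ$ relative to $\int|P|^2d\mu^\circ$, on polynomials of degree less than $d$. The density of $\mu^\circ$ lies between two constant multiples of the arcsine density on $[x_0,1]$. By the min-max principle and the formula for the Chebyshev zeros, $x_4-x_0=\OO(n^{-2})$.

Hence three distinct grid points lie within $\OO(n^{-2})$ of $\{-\alpha,\alpha\}$. Two of them are near the same endpoint, so $2\pi/M=\OO(n^{-2})$. All the constants depend only on $\alpha$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aho et al.(1975)]{aho}
Aho, A. V., Steiglitz, K. and Ullman, J. D. (1975). Evaluating polynomials at fixed sets of points. \emph{SIAM J. Comput.} 4, 533--539.

\bibitem[Amblard et al.(2013)]{amblard}
Amblard, P.-O., Coeurjolly, J.-F., Lavancier, F. and Philippe, A. (2013). Basic properties of the multivariate fractional Brownian motion. \emph{S\'eminaires et Congr\`es} 28. arXiv:1007.0828.

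\bibitem[Ammar and Gragg(1988)]{ammar}
Ammar, G. S. and Gragg, W. B. (1988). Superfast solution of real positive definite Toeplitz systems. \emph{SIAM J. Matrix Anal. Appl.} 9, 61--76.

\bibitem[Baddour and Beaulieu(2005)]{baddour}
Baddour, K. E. and Beaulieu, N. C. (2005). Autoregressive modeling for fading channel simulation. \emph{IEEE Trans. Wireless Commun.} 4, 1650--1662.

\bibitem[Bostan et al.(2008)]{bostan}
Bostan, A., Salvy, B. and Schost, \'E. (2008). Power series composition and change of basis. \emph{Proc. ISSAC 2008}, 269--276.

\bibitem[B\"urgisser et al.(1997)]{bcs}
B\"urgisser, P., Clausen, M. and Shokrollahi, M. A. (1997). \emph{Algebraic Complexity Theory}. Springer.

\bibitem[Clarke(1968)]{clarke}
Clarke, R. H. (1968). A statistical theory of mobile-radio reception. \emph{Bell Syst. Tech. J.} 47, 957--1000.

\bibitem[Coeurjolly and Porcu(2016)]{cp}
Coeurjolly, J.-F. and Porcu, E. (2016). Fast and exact simulation of complex-valued stationary Gaussian processes through embedding circulant matrix. arXiv:1604.00362.

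\bibitem[Craigmile(2003)]{craigmile}
Craigmile, P. F. (2003). Simulating a class of stationary Gaussian processes using the Davies--Harte algorithm, with application to long memory processes. \emph{J. Time Ser. Anal.} 24, 505--511.

\bibitem[Da Fies and Vianello(2012)]{dafies}
Da Fies, G. and Vianello, M. (2012). Trigonometric Gaussian quadrature on subintervals of the period. \emph{Electron. Trans. Numer. Anal.} 39, 102--112.

\bibitem[Davies and Harte(1987)]{davies}
Davies, R. B. and Harte, D. S. (1987). Tests for Hurst effect. \emph{Biometrika} 74, 95--101.

\bibitem[Dembo et al.(1989)]{dembo}
Dembo, A., Mallows, C. L. and Shepp, L. A. (1989). Embedding nonnegative definite Toeplitz matrices in nonnegative definite circulant matrices, with application to covariance estimation. \emph{IEEE Trans. Inform. Theory} 35, 1206--1212.

\bibitem[Dietrich and Newsam(1997)]{dietrich}
Dietrich, C. R. and Newsam, G. N. (1997). Fast and exact simulation of stationary Gaussian processes through circulant embedding of the covariance matrix. \emph{SIAM J. Sci. Comput.} 18, 1088--1107.

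\bibitem[Dutt and Rokhlin(1993)]{dutt}
Dutt, A. and Rokhlin, V. (1993). Fast Fourier transforms for nonequispaced data. \emph{SIAM J. Sci. Comput.} 14, 1368--1393.

\bibitem[Gu and Eisenstat(1996)]{gu}
Gu, M. and Eisenstat, S. C. (1996). Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.} 17, 848--869.

\bibitem[Helgason et al.(2011)]{hpa}
Helgason, H., Pipiras, V. and Abry, P. (2011). Fast and exact synthesis of stationary multivariate Gaussian time series using circulant embedding. \emph{Signal Process.} 91, 1123--1133.

\bibitem[Kutri and Scheichl(2024)]{kutri}
Kutri, R. and Scheichl, R. (2024). Dirichlet--Neumann averaging: the DNA of efficient Gaussian process simulation. arXiv:2412.07929.

\bibitem[Newsam and Dietrich(1994)]{newsam}
Newsam, G. N. and Dietrich, C. R. (1994). Bounds on the size of nonnegative definite circulant embeddings of positive definite Toeplitz matrices. \emph{IEEE Trans. Inform. Theory} 40, 1218--1220.

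\bibitem[Percival(2006)]{percival}
Percival, D. B. (2006). Exact simulation of complex-valued Gaussian stationary processes via circulant embedding. \emph{Signal Process.} 86, 1470--1476.

\bibitem[Slepian(1978)]{slepian}
Slepian, D. (1978). Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case. \emph{Bell Syst. Tech. J.} 57, 1371--1430.

\bibitem[Sykulski and Percival(2016)]{sykulski}
Sykulski, A. M. and Percival, D. B. (2016). Exact simulation of noncircular or improper complex-valued stationary Gaussian processes using circulant embedding. arXiv:1605.05278.

\bibitem[Whittle(1963)]{whittle}
Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. \emph{Biometrika} 50, 129--134.

\bibitem[Wilson(1970)]{wilson}
Wilson, M. W. (1970). Necessary and sufficient conditions for equidistant quadrature formula. \emph{SIAM J. Numer. Anal.} 7, 134--141.

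\bibitem[Wood and Chan(1994)]{wood}
Wood, A. T. A. and Chan, G. (1994). Simulation of stationary Gaussian processes in $[0,1]^d$. \emph{J. Comput. Graph. Statist.} 3, 409--432.

\bibitem[Young and Beaulieu(2000)]{young}
Young, D. J. and Beaulieu, N. C. (2000). The generation of correlated Rayleigh random variates by inverse discrete Fourier transform. \emph{IEEE Trans. Commun.} 48, 1114--1127.

\end{thebibliography}

\end{document}
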